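# A Short Proof of the Equivalences between Weight and Function-Space Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou, Zhang and Zhu showed that, in several overparameterized Bayesian models, Langevin dynamics on the weights induces a Langevin dynamics on the prediction functions. This note derives their equivalences from one operation: multiplying the weight-space equation by a matrix with orthonormal rows. Their main result, on free actions of discrete groups, then takes one paragraph, as does the linear case. For permutation symmetry, we replace their proof of the Neumann boundary condition by a few lines. We also show that the function-space trajectory itself is a reflected Langevin dynamics, without using local times.

## 1 Introduction

Take a Bayesian model with data $\mathcal D=(\mathbf X,\mathbf Y)$, weights $\theta\in\mathbb R^d$ and prior $\pi_\theta$, whose likelihood depends on $\theta$ only through the prediction function $\mathcal A\theta:=f(\cdot\,;\theta)$. The model is overparameterized when $\mathcal A$ is many-to-one. Langevin dynamics (LD) may then be slow to explore all equivalent weights, but prediction only requires $\mathcal A\theta_t$ to explore the function space $\mathcal F$.

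Wang et al. (2022) showed that $\mathcal A\theta_t$ is often an LD in its own right. Their main result, Proposition 2.1, covers free actions of discrete groups. It is accompanied by results for linear models (Example 2.1) and for permutations of neurons (Example 2.3 and Proposition B.1). This note simplifies the proofs as follows.

- For free actions and linear models, the function-space equation is the weight-space equation multiplied by a matrix with orthonormal rows. Lévy's theorem identifies the new noise as a Brownian motion. The identity of Riemannian measures in the original proof, and the partition of unity behind it, are not needed.
- For permutations, the boundary condition holds because the gradient of a symmetric function preserves ties between coordinates. This removes both original lemmas, including the calculation with stabilizers, cosets and block matrices. The matrix multiplication also extends the result from time marginals to trajectories.

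The original proof of Proposition 2.1 is already short, so most of the saving in length comes from the second item. We keep the flat charts of that proof, and the orthogonal coordinates used there for linear models.

Projection of symmetric diffusions is a classical subject. Brownian paths project and lift along Riemannian coverings (Elworthy, 1982), and Bär & Pfäffle (2011) give a proof through heat kernels. Hochgerner & Ratiu (2012) and Xu et al. (2026) treat Lie group actions through generators. We need no heat kernel or generator calculation. Rotating the noise is also an old idea, familiar from Tanaka's formula for $|B_t|$ and used by Demni & Lépingle (2011) and Itkin & Karatzas (2026). Our observation is that it suffices for the equivalences considered here.

It is likewise known that sorting produces normal reflection in rank-based particle systems (Jourdain, 2000; Pal & Pitman, 2008). Demni & Lépingle (2011) prove this for Brownian motion and any finite reflection group, by iterating Tanaka's formula and following the facets of the chamber. Our argument uses the rearrangement inequality and preservation of the norm. We borrow these ingredients from Delarue & Hammersley (2022), who use them to construct a reflected stochastic heat equation.

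## 2 Equivalence by Rotating the Noise

Let the prior have a positive density $p_\theta$ on an open set $\Theta\subset\mathbb R^d$, and put $U(\theta):=\log p(\mathbf Y\mid\theta,\mathbf X)+\log p_\theta(\theta)$. We assume $U\in C^1(\Theta)$.[^1] Weight-space LD is

$$\mathrm d\theta_t=\nabla U(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t.\tag{WLD}$$

Give $\mathcal F=\mathcal A(\Theta)$ the prior $\pi_f=\mathcal A_\#\pi_\theta$ and the pushforward metric, which makes $\mathrm d\mathcal A$ an isometry on the orthogonal complement of its kernel. In a chart with coordinate $y$, let $G$ be the metric matrix and $m$ the unnormalized Lebesgue density of the function-space posterior. Function-space LD is[^2]

$$\mathrm dy_t=\big(G^{-1}\nabla\log m+\nabla\cdot G^{-1}\big)(y_t)\,\mathrm dt+\sqrt{2G^{-1}(y_t)}\,\mathrm dW_t,\tag{FLD}$$

where the divergence is taken row by row. We only use charts with $G=I$, in which it reads

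$$\mathrm dy_t=\nabla\log m(y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t.\tag{1}$$

The dynamics are *equivalent* if $(\mathcal A\theta_t)_{t\ge0}$ has the same finite-dimensional distributions as the function-space solution started from the law of $\mathcal A\theta_0$. As this definition requires, solutions are defined for all $t\ge0$. The law of $\theta_0$ is arbitrary.

The definition also presupposes that the function-space equation determines a unique law. Wang et al. leave this implicit, and we verify it in Appendix B.4. Thus the task is to show that $\mathcal A\theta_t$ is a solution.

Let $Q_t$ be a predictable $k\times d$ matrix process with $Q_tQ_t^\top=I$. Then $W_t:=\int_0^tQ_s\,\mathrm dB_s$ has covariation $tI$, so it is a Brownian motion by Lévy's theorem. Multiplying (WLD) by $Q_t$ gives

$$Q_t\,\mathrm d\theta_t=Q_t\nabla U(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t.\tag{2}$$

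Each equivalence below comes from a choice of $Q_t$.

### 2.1 Linear Models

The first choice is a constant matrix.

**Example 2.1** (details in Appendix B.1). *If $\mathcal A$ is linear and $\pi_\theta=\mathcal N(0,I)$, then (WLD) and (FLD) are equivalent. The input space may be infinite, and $\mathcal A$ need not be injective.*

### 2.2 Group Actions

Suppose a countable group $H$ acts on $\mathbb R^d$ by isometries that preserve $\Theta$ and $U$. Each $h\in H$ acts as $h\theta=Q_h\theta+a_h$, with $Q_h$ orthogonal. Differentiating $U(h\theta)=U(\theta)$ gives $Q_h\nabla U(\theta)=\nabla U(h\theta)$. Hence, for any Borel rule $h_t=h(\theta_t)$ that selects a group element, (2) becomes

$$Q_{h_t}\,\mathrm d\theta_t=\nabla U(h_t\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t.\tag{3}$$

**Free actions** Choosing $h_t$ to move $\theta_t$ into a given chart yields the main result of Wang et al.

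**Proposition 2.1** (proof in Appendix B.2). *Let a discrete group $H$ act smoothly, freely and properly on $\mathbb R^d$, and let the fibers of $\mathcal A$ be the orbits of $H$. Then (WLD) and (FLD) are equivalent in each of the following cases:*

*(a) the action is isometric, and $p_\theta$ is a constant (improper) density on $\mathbb R^d$;*

*(b) $H=\{e\}$.*

*Remark* 2.1. In (a), as in the original proof, $\pi_f$ means the uniform prior on $\mathcal F$. The literal pushforward differs from it by the factor $|H|$, which may be infinite. Our proof also applies to any $H$-invariant prior under an isometric action, provided $\pi_f$ counts each orbit once.

**Permutations** Now let $H$ be the group of permutation matrices. An example is the network $f(x;\theta)=\sum_i\sin(\theta_ix)$ with a symmetric prior on $(0,\infty)^d$. We identify $\mathcal A$ with sorting and $\mathcal F$ with $C\cap\Theta$, where

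$$C:=\{y:y_1\le\dots\le y_d\}.$$

The inward normals at $y\in C$ form the cone

$$N_y:=\{v:\langle v,z-y\rangle\ge0\text{ for all }z\in C\}.$$

*Reflected LD* (Tanaka, 1979) is the equation

$$\mathrm dy_t=\nabla U(y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t+\mathrm dK_t,\qquad y_t\in\mathcal F,\tag{4}$$

where $K$ is continuous, adapted and of locally finite variation, $K_0=0$, and

$$\langle z-y_t,\mathrm dK_t\rangle\ge0\quad\text{as a measure in }t,\text{ for all }z\in C.\tag{5}$$

Testing on a countable dense set of $z$ shows that (5) means $\mathrm dK/\mathrm d|K|\in N_{y_t}$ for $|K|$-almost every $t$. In particular, $K$ moves only when $y_t\in\partial C$.

**Proposition 2.2** (proof in Appendix B.3). *Let $\Theta$ and $U\in C^2(\Theta)$ be permutation invariant.*

*(i) Let the density $p_t$ of $\theta_t$ be a classical solution of the Fokker–Planck equation of (WLD). Then the density $q_t$ of $\mathcal A\theta_t$ satisfies*

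$$\partial_tq_t=\Delta q_t-\nabla\cdot(q_t\nabla U)\ \text{ in }\mathcal F^\circ,\qquad\langle v,\nabla q_t(y)\rangle=0\ \text{ for }y\in\partial C\cap\Theta,\ v\in N_y.$$

*(ii) (WLD) is equivalent to reflected LD.*

Part (i) is Proposition B.1 of Wang et al., with its implicit regularity assumptions stated. Part (ii) is the equivalence of trajectories suggested by their Example 2.3.

## 3 Conclusion

All three equivalences follow from (2). For linear models and free actions, its left side is the increment of a function-space coordinate. For permutations, it differs from that increment by a normal reflection. We make no claim about general continuous symmetries, where the geometry of the orbits contributes a further drift (see, e.g., Menon et al., 2026).

## A Background

### A.1 Groups and Manifolds

If a discrete group $H$ acts smoothly, freely and properly on $\mathbb R^d$, every point lies in an open ball $V$ whose translates $hV$ are pairwise disjoint (Lee, 2012, Ch. 21). Consequently, $H$ is countable, the quotient map $\mathcal A$ is a covering, and the maps $(\mathcal A|_V)^{-1}$ form an atlas. A continuous path in the quotient has a unique continuous lift from each preimage of its starting point.

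A continuous adapted process *solves (FLD)* if, for each chart of an atlas, there is a Brownian motion $W$ of the underlying filtration such that the equation holds on every time interval spent in that chart. As in Wang et al., we may choose the atlas, because (FLD) is the coordinate form of an intrinsically defined diffusion (Ikeda & Watanabe, 1989, Ch. V).

The *rearrangement inequality* states that, for $z\in C$, the maximum of $\langle z,P\theta\rangle$ over permutation matrices $P$ is attained when $P\theta\in C$ (Hardy et al., 1952, Theorem 368).

### A.2 Stochastic Calculus

Besides Itô's formula and isometry, we use three textbook facts.

- *Lévy's theorem.* A continuous local martingale that starts at $0$ and has covariation $tI$ is a Brownian motion (Revuz & Yor, 1999, §IV.3).
- *Locality.* Almost surely, a stochastic integral is constant on every interval on which its integrand vanishes (ibid., §IV.2). Hence, if $Q_t$ has countably many possible values, then $\int_s^tQ_r\,\mathrm d\theta_r=Q_s(\theta_t-\theta_s)$ whenever $Q$ is constant on $[s,t]$.
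- *Additive noise.* Let $b$ be Borel and locally bounded on an open subset of $\mathbb R^k$, and let $x$ solve $\mathrm dx_t=b(x_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ in that set for all times. By Girsanov's theorem, the law of $x$ is determined by that of $x_0$, and $x_t$ has a Lebesgue density for $t>0$ (Karatzas & Shreve, 1991, §5.3.B).

## B Proofs

### B.1 Details in Example 2.1

Let the $k$ rows of $Q$ be an orthonormal basis of $(\ker\mathcal A)^\perp$. Then $\mathcal A\theta\mapsto y:=Q\theta$ is a global chart with $G=I$, in which the prior is $\mathcal N(0,I_k)$. Write the log likelihood as $\ell(y)$, so that $U(\theta)=\ell(Q\theta)-|\theta|^2/2$ up to a constant. Then

$$Q\nabla U(\theta)=\nabla\ell(y)-y=\nabla\log m(y).$$

With $Q_t=Q$, equation (2) is therefore (1). ∎

### B.2 Proof of Proposition 2.1

In both cases $H$ acts by isometries that preserve $U$, so (3) applies. Fix a chart $(\mathcal A|_V)^{-1}$, where $V\subset\Theta$ is a ball with disjoint translates. In this chart $G=I$ by the definition of the metric. Also $m=e^U$, because the prior has constant density in case (a) and is $(\mathcal A^{-1})_\#\mathcal A_\#\pi_\theta=\pi_\theta$ in case (b). Let $h_t$ be the group element that moves $\theta_t$ into $V$, or $e$ if there is none. On a time interval that $\mathcal A\theta_t$ spends in the chart, the continuous path $\theta_t$ stays in a single translate of $V$, so $h_t$ is constant. The coordinate $y_t=h_t\theta_t$ thus satisfies

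$$\mathrm dy_t=Q_{h_t}\,\mathrm d\theta_t\overset{(3)}{=}\nabla U(y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,$$

which is (1). ∎

### B.3 Proof of Proposition 2.2

*Proof of (i).* The density of $\mathcal A\theta_t$ is the restriction to $\mathcal F$ of $q_t:=\sum_Pp_t\circ P$, where $P$ ranges over permutation matrices. The Fokker–Planck equation is linear and is unchanged by relabeling coordinates, so $q_t$ solves it.

Fix $y\in\mathcal F$ and let $g:=\nabla q_t(y)$. Since $q_t$ is symmetric, $g_i=g_j$ whenever $y_i=y_j$. Hence both points $y\pm\varepsilon g$ lie in $C$ for small $\varepsilon>0$. Every $v\in N_y$ then satisfies $\pm\langle v,g\rangle\ge0$, so $\langle v,g\rangle=0$. ∎

*Proof of (ii).* Let $Q_t$ be the permutation matrix that sorts $\theta_t$, with ties broken by index. Put

$$y_t:=Q_t\theta_t,\qquad K_t:=y_t-y_0-\int_0^tQ_r\,\mathrm d\theta_r.$$

Both processes are continuous and adapted, and (3) gives (4). To obtain (5), we show that $\langle z,\mathrm dK_t\rangle\ge0$ for $z\in C$ and that $\langle y_t,\mathrm dK_t\rangle=0$.

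Fix $z\in C$ and a partition $s=r_0<\dots<r_n=t$. The rearrangement inequality gives $\langle z,y_{r_{j+1}}\rangle\ge\langle z,Q_{r_j}\theta_{r_{j+1}}\rangle$. Subtracting $\langle z,y_{r_j}\rangle$ and summing, we get

$$\langle z,y_t-y_s\rangle\ge\Big\langle z,\sum_jQ_{r_j}(\theta_{r_{j+1}}-\theta_{r_j})\Big\rangle.$$

For each $r>0$, $\theta_r$ has a density, so almost surely it has no ties and $Q$ is constant near $r$. As the mesh tends to zero, the step integrands thus converge boundedly to $Q_r$ for almost every $(r,\omega)$. Dominated convergence for the drift and Itô's isometry for the noise show that the sum converges in probability to $\int_s^tQ_r\,\mathrm d\theta_r$. Hence $\langle z,K_t-K_s\rangle\ge0$ almost surely. By continuity, this holds simultaneously for all $z\in C$ and $s<t$. Since $C$ spans $\mathbb R^d$, it also follows that $K$ has locally finite variation.

Consequently, $y$ and $\theta$ are semimartingales with the same covariation $2tI$. Apply Itô's formula to both sides of $|y_t|^2=|\theta_t|^2$. The second-order terms cancel, leaving

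$$\langle y_t,Q_t\,\mathrm d\theta_t\rangle+\langle y_t,\mathrm dK_t\rangle=\langle\theta_t,\mathrm d\theta_t\rangle.$$

The first and last terms agree because $Q_t^\top y_t=\theta_t$. Thus $\langle y_t,\mathrm dK_t\rangle=0$. ∎

### B.4 Uniqueness in Law

We now check that each function-space equation determines a single law. In Example 2.1 the chart is global, so the additive-noise fact of Appendix A.2 applies directly.

**Free actions** We reverse the argument of Appendix B.2, using a standard localization (cf. Émery, 1989, Ch. III). Let $f$ solve (FLD), with $f_0$ distributed as $\mathcal A\theta_0$. Using independent randomness at time $0$, draw $\theta_0'$ from the conditional law of $\theta_0$ given $\mathcal A\theta_0=f_0$. Let $\theta'$ be the continuous lift of $f$ from $\theta_0'$. It is adapted, since the lift up to time $t$ depends continuously on its starting point and on $f|_{[0,t]}$.

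List countably many chart domains covering $\mathcal F$ as $O_0,O_1,\dots$, repeating each infinitely often, and let $W^n$ be the Brownian motion for $O_n$. Set

$$\tau_0=0,\qquad\tau_{n+1}=\inf\{t\ge\tau_n:f_t\notin O_n\}.$$

Then $\tau_n\to\infty$. Indeed, if the limit $\tau$ were finite, $f$ would stay in one listed chart near time $\tau$, and a sufficiently late occurrence of that chart would give $\tau_{n+1}>\tau$.

On a nonempty interval $[\tau_n,\tau_{n+1})$, the coordinate of $f_t$ is $h_n\theta_t'$, for an element $h_n$ known at time $\tau_n$. Define $B'$ by $B_0'=0$ and $\mathrm dB'=Q_{h_n}^\top\mathrm dW^n$ on these intervals. By Lévy's theorem, $B'$ is a Brownian motion. Multiplying (1) by $Q_{h_n}^\top$ shows that $\theta'$ solves (WLD) driven by $B'$. By Appendix A.2, $\theta'$ has the law of $\theta$, so $f=\mathcal A\theta'$ has the law of $\mathcal A\theta$. ∎

**Reflected LD** This is the argument of Tanaka (1979). Couple two solutions $(y,K)$ and $(y',K')$ with the same initial law so that they share $(y_0,W)$. The difference $\delta=y-y'$ has locally finite variation. The normal-cone form of (5) gives $\langle\delta_t,\mathrm dK_t-\mathrm dK_t'\rangle\le0$. Hence, path by path on $[0,T]$,

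$$\mathrm d|\delta_t|^2\le2\langle\delta_t,\nabla U(y_t)-\nabla U(y_t')\rangle\,\mathrm dt\le2c\,|\delta_t|^2\,\mathrm dt,$$

where $c$ is a Lipschitz constant of $\nabla U$ on the compact set visited by the two paths. Grönwall's inequality gives $\delta=0$. ∎

[^1]: For Example 2.1 and Proposition 2.1, the proofs also work for locally Lipschitz $U$, with gradients set to zero where they do not exist.

[^2]: In terms of the Riemannian measure $\mu_{\mathcal F}$, we have $m=p(\mathbf Y\mid f,\mathbf X)\,(\mathrm d\pi_f/\mathrm d\mu_{\mathcal F})\,|G|^{1/2}$. Wang et al. print the resulting term $\frac12\log|G|$ with a minus sign, which we read as a misprint. Its gradient vanishes in every chart used in their proofs and in ours.
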